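# Sequential Guarantees Beyond One Half for Gaussian Active Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

When measurements must be chosen without knowledge of later sensing opportunities, the greedy heuristic collects at least half of the optimal mutual information. We show that one half can be exceeded on linear Gaussian models. If each observation has dimension at most $d$, a randomized sequential rule collects in expectation a fraction $1/2+(32d)^{-93}$ of the optimum. The guarantee is independent of the state dimension, correlations, signal to noise ratios, number of options, horizon and order of the stages. No sequential rule can guarantee more than $1/2+O(\sqrt{\log d/d})$, so the best possible factor is $1/2+d^{-\Theta(1)}$. We also give a deterministic rule with a much larger margin when the signal to noise ratio is small.

## 1 Introduction

A controllable sensor often has to commit to a measurement before it is known what can be measured next. A survey vehicle may follow a route that is decided elsewhere, and a tracker may not know which sensors will come into range. A standard reward in such problems is the mutual information (MI) between the state $X$ and the selected observations.

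Williams, Fisher and Willsky [1, Theorem 1] studied the heuristic that visits the observation sets in an arbitrary order and takes the most informative observation at each visit. They proved that it earns half of the optimal reward when the observations are independent given $X$. The same factor appears in the analysis of locally greedy algorithms in [2].

Later work exceeds one half in several other settings:

- If all sets are known in advance, $1-1/e$ is attainable [3].
- If the order is uniformly random, the greedy heuristic attains $0.5096$ [4, 5].
- If choices may be fractional, $1-1/e$ is attainable for concave rewards with diminishing returns [6, 7].
- With $n$ options per stage, $n/(2n-1)$ is attainable [8]. This tends to one half as $n$ grows.
- Constants above one half are known for matching rewards [9, 10, 11] and for allocation to agents with matroid rank utilities [6].

For general submodular rewards in an arbitrary order, no efficient rule improves on one half unless NP = RP [12].

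We keep the selection structure of [1] and consider linear Gaussian models, on which both of its numerical examples are based. To our knowledge, no factor above one half was known for this class, even with scalar observations. Theorem 1 provides one for every bound on the dimension of a single observation. Theorem 2 shows that such a bound is necessary. In particular, the factor in [1] cannot be raised in its full generality. The margin in Theorem 1 is far too small to matter numerically; its significance is that it depends only on $d$, and does so polynomially.

As in [1], the analysis starts from diminishing returns. We write $f(A|Q)=f(A\cup Q)-f(Q)$.

**Definition 1.** *A nondecreasing set function $f$ is submodular if $f(A|Q)\ge f(A|Q')$ for all $A$ and all $Q\subseteq Q'$.*

MI has this property when the observations are independent given the state.

## 2 A Guarantee Above One Half

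Consider first two stages and two independent unit variance coordinates. The first stage can measure either coordinate with signal to noise ratio (SNR) $s$. The second can measure only one of them. For any deterministic rule, this may be the coordinate already measured, and the ratio $\log(1+2s)/(2\log(1+s))$ tends to $1/2$ as $s\to\infty$. Randomization is therefore essential. The difficulty is to make it pay when there are many correlated options of unequal quality.

**Assumption 1.** *The state $X$ is a Gaussian vector. Each observation is $z_e=H_eX+v_e$ and has dimension at most $d$. The noises $v_e$ are nondegenerate Gaussian vectors, independent of each other and of $X$. The observations are divided into disjoint finite sets. At stage $j=1,\dots,M$ we visit one set $\mathcal P_j$ and select one observation from it. The order is arbitrary but fixed, and each set is visited once for every observation that may be taken from it.*

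A rule is *sequential* if its choice at stage $j$ uses no knowledge of the sets that have not yet been visited. We allow a rule to name an observation that it has already selected. It can then take any unused observation instead and ignore the substitution in its records, which cannot lower its reward.

After whitening, $X$ and the $v_e$ have identity covariance. With $J_S=\sum_{e\in S}H_e^TH_e$ and natural logarithms, put

$$f(S)=2I(X;z_S)=\log\det(I+J_S),\qquad\text{so that}\qquad f(A|Q)=\log\det\operatorname{Cov}(z_{A\setminus Q}\mid z_Q).$$

Let $O=\{o_1,\dots,o_M\}$ be an optimal selection, with distinct $o_j\in\mathcal P_j$, and let $F=f(O)$. We may assume $F>0$. Our parameters are

$$q=32d,\quad p=\frac4q,\quad \epsilon=q^{-18},\quad k=\epsilon^{-4},\quad \theta=\frac1{4k},\quad \delta=\frac{\theta\epsilon}{2q}=\frac{q^{-91}}8 .$$

**Definition 2.** *The list heuristic maintains the selected set $S_j$ and an auxiliary set $T_j$, both initially empty. At stage $j$ it builds a list $A_j=(a_j^1,\dots,a_j^k)$, with repetitions allowed, divided into consecutive groups of $q$ entries. The entry $a_j^i$ maximizes over $e\in\mathcal P_j$ the score*

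$$\mathrm E\Big[f(e|S_{j-1})+\theta f\big(e\,|\,S_{j-1}\cup\{a_j^1,\dots,a_j^{i-1}\}\big)+\delta f\big(e\,|\,T_{j-1}\cup D_j^i\big)\Big],\tag{1}$$

*where $D_j^i$ consists of the earlier entries of the same group. The heuristic then draws independent uniform variables $\xi_j\in[0,1]$ and $i_j\in\{1,\dots,k\}$, and puts $r_j=a_j^{i_j}$.*

- *If $\xi_j\le1-\epsilon$, it selects $s_j=r_j$. Otherwise it selects an $s_j\in\mathcal P_j$ maximizing $f(s_j|S_{j-1})$. In both cases $S_j=S_{j-1}\cup\{s_j\}$.*
- *If $\xi_j\le p$, it forms $T_j$ by adding to $T_{j-1}$ the group containing position $i_j$. Otherwise $T_j=T_{j-1}$.*

*Ties are broken in a fixed order.*

The expectation in (1) is over all earlier draws and is not conditioned on their realized values. Hence the lists are deterministic, and the rule is sequential. We write $S=S_M$ and $T=T_M$.

**Theorem 1.** *Under Assumption 1, the list heuristic satisfies*

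$$\mathrm E\,I(X;z_S)\ \ge\ \Big(\frac12+(32d)^{-93}\Big)\,I(X;z_O).$$

The proof occupies Sections 2.1–2.3. If the reward is close to one half, the first two terms of (1) force each list to consist of nearly independent, nearly greedy observations, while the third forces $f(S\cup T)$ to be large. One observation of dimension $d$ has little effect on such a list, so the rewards of the stages are nearly deterministic. We show that $f(S\cup T)$ then cannot be large.

### 2.1 A refined greedy inequality

Let $\gamma_j=\max_{e\in\mathcal P_j}f(e|S_{j-1})$ and $\bar f_j(Q)=\frac1k\sum_i f(a_j^i|Q)$. Define

$$V=\frac{\mathrm Ef(S)}F,\qquad \tau=\frac{\mathrm Ef(S\cup T)}F,$$

$$G=\frac1F\sum_j\mathrm E\gamma_j,\qquad P=\frac1F\sum_j\mathrm E\bar f_j(S_{j-1}),\qquad U=\frac1{kF}\sum_j\mathrm Ef(A_j|S_{j-1}).$$

Then $V=(1-\epsilon)P+\epsilon G$ and $U\le P\le V\le G$.

The next lemma replaces the optimal choices by the actual ones a stage at a time, a device used in [5, 8]. Guiding a selection by the expected value of an auxiliary random set is in the spirit of [13].

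**Lemma 1.** $(1+\theta)(2V-1)\ \ge\ \theta(G-U)+\delta(1-5\tau/4)$.

*Proof.* Let $O_{>j}=\{o_{j+1},\dots,o_M\}$ and $Z_j=S_{j-1}\cup O_{>j}$. Put $\alpha_j=f(o_j|Z_j)$ and $\beta_j=\bar f_j(Z_j)$. For every $Q\supseteq Z_j$,

$$f(o_j|Q\cup A_j)\ge f(o_j|Q)-f(A_j|Q)\ge f(o_j|Q)-k\beta_j .$$

Apply this with $Q=Z_j$ and with $Q=S\cup T\cup O_{>j}$. By submodularity, the score of $o_j$ at every position of the list is at least

$$\mathrm E\big[(1+\theta)\alpha_j-(\theta+\delta)k\beta_j+\delta f(o_j|S\cup T\cup O_{>j})\big].\tag{2}$$

We now sum over $j$. Telescoping gives $\sum_j[\alpha_j-f(s_j|Z_j)]=F-f(S)$, so

$$\sum_j\mathrm E\alpha_j\ge(1-V)F+(1-\epsilon)\sum_j\mathrm E\beta_j.$$

Also $\sum_jf(o_j|S\cup T\cup O_{>j})\ge F-f(S\cup T)$. Since $(\theta+\delta)k\le1/2\le1-\epsilon$, the sum of (2) is at least $[(1+\theta)(1-V)+\delta(1-\tau)]F$.

The average score of the $k$ chosen entries, summed over $j$, equals $(P+\theta U)F+\delta\,\mathrm Ef(T)/(pq)$. As $pq=4$, we obtain

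$$P+\theta U+\delta\tau/4\ge(1+\theta)(1-V)+\delta(1-\tau).$$

Finally, $P=V-\epsilon(G-P)$ and $\theta\le\epsilon$ give $P+\theta U\le(1+\theta)V-\theta(G-U)$. □

The next three lemmas examine the nearly tight case

$$G-U\le\epsilon,\qquad G+V\le1+2\epsilon .\tag{3}$$

Condition (3) implies $V\le G\le0.51$.

### 2.2 Concentration of the rewards

For the analysis only, let $o'_j$ be a copy of $o_j$ with fresh independent noise. Denote its value by $z'_j$, and let $O'=\{o'_1,\dots,o'_M\}$, so that $f(O')=F$. Define

$$\omega_j=f(o'_j|O'_{<j}),\qquad m_j=f(o'_j|S),\qquad u_j=f(o'_j|S\cup O'_{<j}).$$

The $\omega_j$ are deterministic and sum to $F$, and $u_j\le\min(m_j,\omega_j)$. Define also

$$\sigma=f(S)+\sum_jm_j-F=f(S|O')+\sum_j(m_j-u_j).\tag{4}$$

**Lemma 2.** *Under (3),*

$$\sum_j\mathrm Em_j\le(G+2\epsilon)F,\qquad \mathrm E\sigma\le4\epsilon F,\qquad \sum_j\mathrm E|\gamma_j-u_j|\le6\epsilon F .$$

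*Proof.* If $o_j$ is first selected at stage $l$, put $y_j=f(o_j|S_{l-1})\le\gamma_l$. If it is never selected, put $y_j=0$. In the first case $m_j\le y_j$, and in the second $m_j\le\gamma_j$. Thus $u_j\le m_j\le\gamma_j+y_j$.

Match each element of $O\cap S$ to the stage at which it is first selected. Match the elements of $O\setminus S$ bijectively to the remaining stages, each to a stage that visits its set. This gives

$$F\le f(S)+\sum_{o\in O\setminus S}f(o|S)\le f(S)+\sum_j\gamma_j-\sum_jy_j .$$

Hence $\sum_j\mathrm Ey_j\le2\epsilon F$, which proves the first two claims. Since $\sum_ju_j\ge F-f(S)$, we also have $\sum_j\mathrm E(\gamma_j+y_j-u_j)\le4\epsilon F$. The third claim follows from $|\gamma_j-u_j|\le(\gamma_j+y_j-u_j)+y_j$. □

Let $\mathcal L=\{j:\omega_j>1\}$, and note that $|\mathcal L|\le F$. We use the Efron–Stein inequality [14, Theorem 3.1]: if $h$ is a function of independent variables and $h^{(l)}$ does not depend on the $l$-th, then $\operatorname{Var}h\le\sum_l\mathrm E(h-h^{(l)})^2$.

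**Lemma 3.** *Under (3), there are constants $c_j$ with $\sum_{j\in\mathcal L}\mathrm E|u_j-c_j|\le23\epsilon F$.*

*Proof.* For a stage $j$ and a set $Q$, let $\ell_1(Q)\ge\ell_2(Q)\ge\dots\ge0$ be the logarithms of the eigenvalues of $\operatorname{Cov}(z_{A_j\setminus Q}|z_Q)$, followed by zeros. Define the truncated list reward

$$h_j(Q)=\frac1k\sum_i\min\{\ell_i(Q),\ \omega_j+\log k\}\ \le\ \frac{f(A_j|Q)}k\ \le\ \bar f_j(Q).$$

*Effect of one observation.* We have $\ell_{i+d}(Q)\le\ell_i(Q\cup\{e\})\le\ell_i(Q)$. Indeed, if $e\notin A_j\setminus Q$, the covariance decreases by a positive semidefinite matrix of rank at most $d$. If $e\in A_j\setminus Q$, its inverse is replaced by a principal submatrix with at most $d$ fewer rows. Eigenvalue interlacing applies in both cases. Therefore, for $j\in\mathcal L$,

$$0\le h_j(Q)-h_j(Q\cup\{e\})\le\frac{d(1+\log k)}k\,\omega_j\le\epsilon^3\omega_j .\tag{5}$$

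*Effect of truncation.* A positive semidefinite matrix with at most $k$ diagonal blocks is at most $k$ times its block diagonal part. Writing $x_+=\max(x,0)$, at $Q=S_{j-1}$ we get

$$\frac{f(A_j|Q)}k-h_j(Q)\le\frac1k\sum_i\big(f(a_j^i|Q)-\omega_j\big)_+\le(\gamma_j-\omega_j)_+\le|\gamma_j-u_j| .$$

By (3) and Lemma 2,

$$\sum_j\mathrm E\,[\gamma_j-h_j(S_{j-1})]\le7\epsilon F,\tag{6}$$

and each difference is nonnegative.

*Thinning.* For $\lambda\in[1-2\epsilon,1-\epsilon]$, let $R_j=\{r_l:l\le j,\ \xi_l\le\lambda\}\subseteq S_j$. Then $h_j(R_{j-1})\ge h_j(S_{j-1})$, and

$$\sum_j\mathrm Eh_j(R_{j-1})\le\sum_j\mathrm E\bar f_j(R_{j-1})=\frac{\mathrm Ef(R_M)}\lambda\le\frac{VF}{1-2\epsilon}\le(G+2\epsilon)F.\tag{7}$$

With (6), this gives $\sum_j\mathrm E[h_j(R_{j-1})-h_j(S_{j-1})]\le9\epsilon F$. Adding (6) and the last bound of Lemma 2 yields

$$\sum_j\mathrm E|u_j-h_j(R_{j-1})|\le22\epsilon F.\tag{8}$$

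*Variance.* Let $I_j=-\frac{d}{d\lambda}\mathrm Eh_j(R_{j-1})\ge0$. The left side of (7) is a polynomial in $\lambda$ with values in $[0,F]$ on an interval of length $\epsilon$. We can therefore fix $\lambda$ in that interval with $\sum_jI_j\le F/\epsilon$.

Let $R^{(l)}_{j-1}$ be formed like $R_{j-1}$, but omitting stage $l$. The stages contribute independently, each with probability $\lambda$, so differentiation (Russo's formula) gives

$$\sum_{l<j}\mathrm E\big[h_j(R^{(l)}_{j-1})-h_j(R_{j-1})\big]=\lambda I_j .$$

By (5) and the Efron–Stein inequality, $\operatorname{Var}h_j(R_{j-1})\le\epsilon^3\omega_jI_j$ for $j\in\mathcal L$. By Cauchy–Schwarz, the corresponding standard deviations sum to at most $\sqrt{\epsilon^3F\cdot F/\epsilon}=\epsilon F$. Take $c_j=\mathrm Eh_j(R_{j-1})$ and use (8). □

### 2.3 Information in the auxiliary set

We use three standard facts about symmetric matrices.

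- (M1) If $C\preceq C'$ and $\phi$ is nondecreasing, then $\operatorname{tr}\phi(C)\le\operatorname{tr}\phi(C')$.
- (M2) If $0\prec C\preceq C'$, then $C'\preceq(\det C'/\det C)\,C$.
- (M3) If $\psi:[0,\infty)\to[0,\infty)$ is concave with $\psi(0)=0$, and $N_j\succeq0$, then $\operatorname{tr}\psi(\sum_jN_j)\le\sum_j\operatorname{tr}\psi(N_j)$. This is Rotfel'd's inequality [15].

**Lemma 4.** *Under (3), $\tau\le3/4$.*

*Proof.* **(a) Coupled runs.** For $t=0,\dots,q-1$, rerun the heuristic with the same draws, except that whenever $\xi_j\le p$, the index $i_j$ is shifted cyclically by $t$ within its group. Mark the quantities of run $t$ with a superscript $t$. Run $0$ is the original run, and all runs have the same distribution.

The union $W=\bigcup_tS^t$ contains $S\cup T$, so it suffices to prove $\mathrm Ef(W|S)\le0.23F$.

Every $S^t$ contains $B=\{r_j:p<\xi_j\le1-\epsilon\}$. Submodularity gives $\mathrm Ef(B)\ge(1-\epsilon-p)PF$, and hence

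$$\mathrm E[f(S)-f(B)]\le(p+\epsilon)GF.\tag{9}$$

Below, all covariances are computed with the draws held fixed.

**(b) A degraded copy of the optimum.** Let $C_j^t=\operatorname{Cov}(z'_j|z_{S^t})$, so that $\log\det C_j^t=m_j^t$. Define

$$E_j=\Big(q^2\sum_t(C_j^t)^{-1}\Big)^{-1}\ \text{ for }j\in\mathcal L,\qquad E_j=0\ \text{ otherwise}.$$

Let $\tilde z_j$ be $z'_j$ plus independent Gaussian noise of covariance $E_j$. Call this family $\tilde O$, and continue to write $f$ for twice the MI with $X$.

We have $E_j\preceq C_j^t/q^2$ for every $t$, and $\log\det\operatorname{Cov}(\tilde z)\ge F$. Bounding a determinant by the product of its diagonal block determinants gives

$$\begin{aligned}f(S^t|\tilde O)&=f(S^t)+\log\det\operatorname{Cov}(\tilde z|z_{S^t})-\log\det\operatorname{Cov}(\tilde z)\\&\le f(S^t)+\sum_jm_j^t+\frac{d|\mathcal L|}{q^2}-F\ \le\ \sigma^t+\frac{dF}{q^2}.\end{aligned}$$

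Also $f(S^t|O')\le\sigma^t$ by (4). Summing over $t$ and using submodularity,

$$f(W|S\cup\tilde O)\le\sum_t\sigma^t+\frac F{32},\qquad f(W|S\cup O')\le\sum_t\sigma^t.\tag{10}$$

**(c) Comparing the runs.** Let $u_j^B=f(o'_j|B\cup O'_{<j})\ge u_j$. Then

$$\sum_j(u_j^B-u_j)=f(O'|B)-f(O'|S)\le f(S)-f(B).\tag{11}$$

Let $\hat C_j^t$ and $\hat C_j^B$ be the covariances of $z'_j$ given the observations in $S^t\cup O'_{<j}$ and in $B\cup O'_{<j}$, respectively. Conditioning reduces covariance, so two applications of (M2) give

$$C_j^0\preceq e^{m_j-u_j}\hat C_j^0\preceq e^{m_j-u_j}\hat C_j^B\preceq e^{m_j-u_j+u_j^B-u_j^t}\hat C_j^t\preceq e^{\Delta_j}C_j^t,$$

where

$$\Delta_j=(m_j-u_j)+(u_j^B-u_j)+\sum_t|u_j-u_j^t| .$$

Consequently, for $j\in\mathcal L$,

$$E_j^{-1}\preceq q^3e^{\Delta_j}(C_j^0)^{-1}.\tag{12}$$

**(d) Large eigenvalues.** Let $\Lambda=I+J_S$, and put

$$Y=\Lambda^{-1/2}J_{W\setminus S}\Lambda^{-1/2},\qquad N_j=\Lambda^{-1/2}H_{o_j}^T(I+E_j)^{-1}H_{o_j}\Lambda^{-1/2},\qquad N=\sum_jN_j .$$

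Then $f(W|S)=\log\det(I+Y)$ and $f(W|S\cup\tilde O)=\log\det(I+N+Y)-\log\det(I+N)$.

With $\kappa=2q^3$, define $\chi(x)=0$ for $1+x\le\kappa$, and

$$\chi(x)=\log\frac{(1+x+\kappa)^2}{4\kappa(1+x)}\quad\text{for }1+x\ge\kappa .$$

Differentiation shows that $\chi(x)$ and $\log(1+x)-\chi(x)$ are nondecreasing, and that $\log(1+x)+\chi(x)$ is concave. Moreover,

$$\log\frac{1+x}{4\kappa}\le\chi(x)\le\Big(\log\frac{1+x}\kappa\Big)_+.\tag{13}$$

The quantity $\sum_j\log\det(I+N_j)-\log\det(I+N)$ is twice the relative entropy between the law of $(\tilde z_j)_j$ given $z_S$ and the product of its marginals. By data processing, it is at most the same quantity for $(z'_j)_j$, which is $\sum_j(m_j-u_j)\le\sigma$. Applying (M1) twice, and then (M3) to $\log(1+x)+\chi(x)$, gives

$$\begin{aligned}\operatorname{tr}\chi(Y)\le\operatorname{tr}\chi(N+Y)&\le f(W|S\cup\tilde O)+\operatorname{tr}\chi(N)\\&\le f(W|S\cup\tilde O)+\sigma+\sum_j\operatorname{tr}\chi(N_j).\end{aligned}\tag{14}$$

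If $j\notin\mathcal L$, then $\log\det(I+N_j)=m_j$ and $u_j\le1\le\log\kappa$. Hence (13) gives $\operatorname{tr}\chi(N_j)\le(m_j-1)_+\le m_j-u_j$.

If $j\in\mathcal L$, the nonzero eigenvalues of $N_j$ are those of $(I+E_j)^{-1}(C_j^0-I)$. There are at most $d$ of them, and by (12) each is at most $q^3e^{\Delta_j}$. Hence (13) gives $\operatorname{tr}\chi(N_j)\le d\Delta_j$.

Lemma 3 gives $\sum_{j\in\mathcal L}\mathrm E|u_j-u_j^t|\le46\epsilon F$ for each $t$. Taking expectations in (14), and using Lemma 2 and (9)–(11),

$$\frac{\mathrm E\operatorname{tr}\chi(Y)}F\le4q\epsilon+\frac1{32}+4\epsilon+d\big[4\epsilon+0.51(p+\epsilon)+46q\epsilon\big]<0.096,\tag{15}$$

since $dp=1/8$.

**(e) The remainder.** Let $\lambda_i(\cdot)$ denote eigenvalues in decreasing order. By (13) and $\chi\ge0$,

$$f(W|S)-\operatorname{tr}\chi(Y)\le\sum_i\min\{\log(1+\lambda_i(Y)),\ \log4\kappa\}.\tag{16}$$

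Put $K=I+\Lambda^{-1/2}J_{O'}\Lambda^{-1/2}$ and $Y'=K^{-1/2}YK^{-1/2}$. Then $\log\det K=\sum_ju_j$ and $\log\det(I+Y')=f(W|S\cup O')$.

Let $b$ be the number of eigenvalues of $K$ above $(4\kappa)^4$. Since $K\succeq I$, we have $b\log4\kappa\le\frac14\sum_ju_j$. Weyl's inequality for the singular values of the product $Y^{1/2}=(Y^{1/2}K^{-1/2})K^{1/2}$ gives $\lambda_{b+i}(Y)\le(4\kappa)^4\lambda_i(Y')$.

Bound the first $b$ terms of (16) by $\log4\kappa$, and use $\log(1+cx)\le c\log(1+x)$ for $c\ge1$ on the others. With (10),

$$f(W|S)-\operatorname{tr}\chi(Y)\le\frac14\sum_ju_j+(4\kappa)^4\sum_t\sigma^t .$$

By Lemma 2, the right side has expectation at most $(0.13+2^{14}q^{13}\epsilon)F<0.131F$. Adding (15) gives $\mathrm Ef(W|S)<0.23F$, and so $\tau\le V+0.23\le3/4$. □

*Proof of Theorem 1.* Suppose that $V<1/2+\delta/64$. Lemma 1 then gives

$$\theta(G-U)+\delta(1-5\tau/4)<\delta/16.\tag{17}$$

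Since $G\ge U$, it follows that $\tau>3/4$.

On the other hand, $S\cup T$ is covered by $q+1$ feasible selections, so $\tau\le q+1$. Thus (17) also gives $\theta(G-U)\le2q\delta=\theta\epsilon$. It follows that $G+V\le2V+\epsilon\le1+2\epsilon$. Condition (3) therefore holds, and Lemma 4 gives $\tau\le3/4$, a contradiction. Hence $V\ge1/2+\delta/64\ge1/2+2q^{-93}$. □

### 2.4 Comparison to matching guarantees

Suppose each observation measures a single coordinate of $X$ with SNR $s^{c_e}$, where $c_e\ge0$. As $s\to\infty$, $f(S)/\log s$ tends to the sum, over coordinates, of the largest selected $c_e$. Thus the case $d=1$ already contains edge-weighted online matching with free disposal as a limit.

For that problem one half was first exceeded in [10], and $0.6$ is obtained in [11]. We do not improve these constants on that special case. The matching analyses rely on the reward being a sum over fixed coordinates. Theorem 1 needs no such decomposition, and it covers vector observations and every finite SNR.

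### 2.5 Tightness in the observation dimension

The margin must decay polynomially with $d$. Our construction adapts the shrinking instances of [9, 12].

**Theorem 2.** *Under Assumption 1, no randomized sequential rule, whatever its running time, guarantees a factor greater than*

$$\frac12+\frac1{2d}+\sqrt{\frac{\log d}{8d}} .$$

*Proof.* Let $X$ have $nd$ independent unit variance coordinates, forming the set $\mathcal U_1$. For $j=1,\dots,n$, draw $d$ independent uniform $d$-element subsets of $\mathcal U_j$. Stage $j$ offers, for each subset, an observation of its coordinates with SNR $s$. Let $o_j$ be one of these subsets, chosen uniformly, and put $\mathcal U_{j+1}=\mathcal U_j\setminus o_j$. The $o_j$ partition the coordinates, so $F\ge nd\log(1+s)$.

Let $Z$ be the number of coordinates that the rule measures. Given the past, the number of unmeasured coordinates in each subset of stage $j$ is hypergeometric with a common mean $\mu_j$. Its centered moment generating function at $t$ is at most $e^{dt^2/8}$ [16], so the largest of the $d$ counts has mean at most $\mu_j+\sqrt{d\log d/2}$. Hence

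$$\mathrm EZ\le\sum_j\mathrm E\mu_j+n\sqrt{d\log d/2}.$$

The index of $o_j$ is independent of the offered subsets and of the rule's choice at stage $j$. Two of the offered subsets share $d/(n-j+1)$ coordinates on average. Summing over all ordered pairs shows that the expected overlap of $o_j$ with the chosen subset is at most $1+d^2/(n-j+1)$. The coordinates of $o_j$ are never offered again, so

$$nd-\mathrm EZ\ge\sum_j\mathrm E\mu_j-n-d^2(1+\log n).$$

Together these inequalities bound $\mathrm EZ/(nd)$ by the stated factor plus $d(1+\log n)/(2n)$. The rule's reward is at most $Z\log(1+ns)$, and some fixed instance is at least as bad as the average. Let $s\to\infty$ and then $n\to\infty$. □

### 2.6 Errors in the scores

The expectations in (1) need not be computed exactly. Suppose that every entry at stage $j$ maximizes its score to within $\delta F/(128j^2)$. The right side of Lemma 1 then falls by less than $\delta/64$. Inequality (17) still follows, so $V\ge1/2+\delta/64$ still holds.

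The random variable in (1) lies in $[0,2F]$. By Hoeffding's inequality [16], polynomially many simulations of the earlier stages give this accuracy for all entries, with total failure probability at most $\delta/128$. We take the simulations independent of the actual draws, so the lists are deterministic once the simulations are fixed. The resulting factor is at least

$$(1-\delta/128)(1/2+\delta/64)\ge1/2+\delta/128\ge1/2+q^{-93}.$$

Theorem 1 therefore holds with a number of MI evaluations polynomial in $d$, $M$ and the sizes of the sets.

## 3 Exploiting bounded signal to noise ratio

A bound $s$ on the SNR does not help the ordinary greedy heuristic. At stage $j\le n$, offer a fixed coordinate with SNR $s$, or a fresh coordinate with SNR just below $s/(1+(j-1)s)$. Then offer only the fixed coordinate for $n$ more stages. The heuristic earns $\log(1+2ns)$, while nearly $2\log(1+ns)$ is available.

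It does help if the heuristic is run with understated noise covariances. Modifying the objective in this way is related to the smoothing used for fractional problems in [17]. The next result allows observations of any dimension.

**Theorem 3.** *Suppose that, after whitening, $H_e^TH_e\preceq sI$ for all $e$. Let $\lambda>1$ and $\eta=\log(1+\lambda s)/\log(1+s)$ satisfy*

$$(1+1/\eta)\log\lambda\le1/(1+s).$$

*Then the greedy heuristic applied to $f_\lambda(S)=\log\det(I+\lambda J_S)$ selects a set $S$ with*

$$I(X;z_S)\ge\frac{\eta}{1+\eta}\,I(X;z_O).$$

*Proof.* Put $\Lambda=I+\lambda J_S$, $D=I-\Lambda^{-1}$ and $N_o=\Lambda^{-1/2}H_o^TH_o\Lambda^{-1/2}\preceq sI$. Let $\psi(x)$ equal $\log(1+x)$ on $(-1,s]$ and continue along its tangent for $x>s$. Then $\psi(x)\ge\log(1+x)$, and $\psi(x)-x/(1+s)$ is nondecreasing. By (M1) and (M3),

$$\begin{aligned}f(O)-f_\lambda(S)&=\log\det\Big(I-D+\sum_{o\in O}N_o\Big)\le\operatorname{tr}\psi\Big(\sum_{o\in O}N_o\Big)-\frac{\operatorname{tr}D}{1+s}\\&\le\sum_{o\in O}\log\det(I+N_o)-\frac{\operatorname{tr}D}{1+s}.\end{aligned}$$

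Concavity of $t\mapsto\log(1+\lambda(e^t-1))$ gives $\eta\log(1+x)\le\log(1+\lambda x)$ on $[0,s]$. Match $O$ to the stages as in Lemma 2. Each $\log\det(I+\lambda N_o)$ is at most the gain in $f_\lambda$ at the matched stage. Hence

$$f(O)\le(1+1/\eta)f_\lambda(S)-\operatorname{tr}D/(1+s).$$

Finally, $f_\lambda(S)-f(S)=-\log\det(I-(1-1/\lambda)D)\le(\log\lambda)\operatorname{tr}D$, by convexity on $[0,1]$. The condition on $\lambda$ now gives $f(O)\le(1+1/\eta)f(S)$. □

For every finite $s$, a $\lambda$ close enough to $1$ is admissible and gives a factor above one half. Some values are:

| SNR bound $s$ | $\lambda$ | Guaranteed factor |
|---|---|---|
| $1$ | $1.31$ | $0.547$ |
| $0.1$ | $1.77$ | $0.630$ |
| $0.01$ | $1.90$ | $0.654$ |

## 4 Closed loop operation

As noted in [1], feedback does not increase the optimal reward in a linear Gaussian model. Whatever values are observed, the posterior covariance after selecting $S$ is $(I+J_S)^{-1}$. Any closed loop policy therefore gains expected information $\mathrm Ef(S)/2\le F/2$. Theorems 1 and 3 thus also hold against the optimal closed loop controller that knows all observation sets in advance.

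## 5 Conclusion

For linear Gaussian observations of dimension at most $d$, the best factor available to a sequential rule is $1/2+d^{-\Theta(1)}$. The greedy guarantee can be improved for every fixed $d$, but not uniformly in $d$. The exponents in Theorems 1 and 2 are far apart, and the correct exponent remains open.
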